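\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title[Critical thresholds for Euler alignment with control]{A short proof of
critical thresholds for the pressureless Euler alignment system with linear
feedback control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short, self-contained proofs of the critical threshold theorems of Albi,
Choi and H\"ack for the pressureless Euler alignment system with linear feedback
towards a constant velocity. The kernel and the initial velocity are bounded,
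Lipschitz and $C^1$, the kernel is nonnegative and radially nonincreasing, and
the density is bounded and compactly supported. In two dimensions, the bound on
the velocity gradient on the support of the density, for subcritical data, follows
from a single logistic inequality for the distance of the gradient to a multiple
of the identity. No eigenvalue, spectral gap or vorticity is estimated. A constant
barrier gives breakdown for data that are supercritical at a point of the support,
and a first order linear equation gives the sharp threshold in one dimension.
\end{abstract}

\maketitle

\section{Introduction}

Velocity alignment is a basic mechanism in models of collective motion, of which
the Cucker--Smale system \cite{CS} is the best known. A large group is described
by a density $\rho$ and a velocity field $u$, and a control may be added to steer
it towards a prescribed velocity $\bar u\in\R^n$. By approximating an optimal
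control problem with an instantaneous feedback, Albi, Choi and H\"ack \cite{ACH}
arrived at the system
\begin{equation}\label{main}
\begin{aligned}
&\partial_t\rho+\nabla\cdot(\rho u)=0,\qquad x\in\R^n,\quad t>0,\\
&\partial_tu+u\cdot\nabla u=\int_{\R^n}\psi(x-y)(u(y)-u(x))\rho(y)\,dy
+\frac1\gamma(\bar u-u),
\end{aligned}
\end{equation}
where $\psi$ is a communication kernel and $\gamma>0$. Their main results are a
sharp threshold between global regularity and blow-up for $n=1$
\cite[Theorem 3.1]{ACH} and, for $n=2$, explicit sub- and supercritical conditions
governing $\nabla u$ on the support of $\rho$ \cite[Theorem 3.2]{ACH}. We prove
both theorems, with the same thresholds.

Critical thresholds for the system without control go back to Tadmor and Tan
\cite{TT}, and the sharp one dimensional result is due to Carrillo, Choi, Tadmor
and Tan \cite{CCTT}. The two dimensional argument of \cite{ACH}, modelled on
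\cite{TT}, is a bootstrap for four coupled equations. A lower bound on the
divergence controls the three other components of $\nabla u$, these control the
spectral gap, and the gap restores the lower bound. The divergence must then be
bounded from above. He and Tadmor \cite{HT} estimate in turn the spectral gap of
the symmetric gradient, the divergence from below, the vorticity, and the
divergence from above. Tadmor \cite{T} reaches all dimensions through a threshold
for the least eigenvalue of the symmetric gradient. This is a one-sided quantity,
so a bound on $\nabla u$ needs a further estimate. The papers \cite{HT,T} concern
the uncontrolled system, and their hypotheses differ from those of \cite{ACH}.

We replace these chains of estimates by one inequality. Put
$a=\psi\star\rho+1/\gamma$, fix a large constant $c$ and a suitable matrix norm,
and let
\[
\lambda=c-\|(c-a)I-\nabla u\|.
\]
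Along characteristics in the support of $\rho$, the triangle inequality gives
\begin{equation}\label{key}
\lambda'\ge\lambda(a-\lambda)-Q,
\end{equation}
where $Q$ is an explicit constant. A lower bound on $\lambda$ confines $\nabla u$
to a ball, so it controls every entry from both sides. The subcritical condition
of \cite{ACH} provides a constant subsolution of \eqref{key} below $\lambda(0)$,
and this proves the subcritical statement.

This use of $\lambda$ is the point of the paper. The closest earlier quantity is
the threshold function of \cite{T}, which is the limit of $\lambda$ as
$c\to\infty$ when the operator norm is used. That limit is the one which defines
logarithmic norms \cite{D}, and differential inequalities for norms are a
classical route to invariant sets \cite{RW}. The other ingredients are known in
substance. The Lagrangian formulation, with breakdown detected by the Jacobian, is
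used in \cite{CCT,CT}. The formula for the derivative of $\psi\star\rho$ along
characteristics comes from \cite{CCTT,HT}, and our one dimensional argument is the
differentiated form of the first order reduction in \cite{L}. The two dimensional
blow-up mechanism is that of \cite{TT,ACH}; we only shorten its proof.

In Section \ref{sec2} we fix the assumptions and construct the solution along
particle paths, so that no local existence or continuation theorem for
\eqref{main} has to be quoted. Section \ref{sec3} contains the threshold results,
first in one and then in two dimensions.

\section{Lagrangian description of the controlled system}\label{sec2}

Throughout, $\psi\in C^1\cap W^{1,\infty}(\R^n)$ is nonnegative, radial and
nonincreasing in $|x|$. The initial density $\rho_0\ge0$ is bounded, with compact
support $\Omega$ and mass $m>0$, and $u_0\in C^1\cap W^{1,\infty}(\R^n)$. We write
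$|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

A \emph{strong solution} on $[0,T)$ is a pair $(\rho,u)$ with the following
properties. The field $u$ is $C^1$, and $u,\nabla u$ are bounded on
$\R^n\times[0,T']$ for each $T'<T$. The density $\rho(t)$ is the push-forward of
$\rho_0$ by the flow of $u$, which is the integrated form of the mass equation.
The velocity equation holds pointwise. We denote the maximal existence time
by $T_*$.

With a prime for the time derivative, the particle paths obey
\begin{equation}\label{lag}
\begin{aligned}
X'(x)&=U(x),\\
U'(x)&=\int\psi(X(x)-X(y))(U(y)-U(x))\rho_0(y)\,dy+\frac1\gamma(\bar u-U(x)),
\end{aligned}
\end{equation}
with $X(x,0)=x$ and $U(x,0)=u_0(x)$. We set
\begin{align*}
a(x,t)&=\int\psi(X(x)-X(y))\rho_0(y)\,dy+\frac1\gamma,\\
F(x,t)&=\int(U(y)-U(x))\otimes\nabla\psi(X(x)-X(y))\,\rho_0(y)\,dy.
\end{align*}

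\begin{lemma}\label{lem-flow}
System \eqref{lag} has a unique global solution with $X-x$ and $U$ continuous and
bounded on each strip $\R^n\times[0,T]$. It is $C^1$, the matrices $J=\nabla_xX$
and $J'$ are bounded on each strip, and
\begin{equation}\label{J}
J''+aJ'=FJ,\qquad a'=-\tr F,\qquad J(0)=I,\quad J'(0)=\nabla u_0.
\end{equation}
A strong solution exists on $[0,T)$ if and only if $\det J$ is bounded away from
zero on $\R^n\times[0,T']$ for each $T'<T$. It is then unique, and
\begin{equation}\label{euler}
\rho\circ X=\rho_0/\det J,\qquad u\circ X=U,\qquad(\nabla u)\circ X=J'J^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
View \eqref{lag} as an ordinary differential equation for $(X-x,U)$ in the Banach
space of bounded continuous functions. Its right-hand side is Lipschitz on bounded
sets and grows at most linearly, so it has a unique global solution. Once this
solution is fixed, each path solves $X''=f(X,X',t)$, where
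\[
f(z,v,t)=\int\psi(z-X(y,t))(U(y,t)-v)\rho_0(y)\,dy+\frac1\gamma(\bar u-v).
\]
The function $f$ and its first derivatives in $(z,v)$ are continuous. Hence the
path depends in a $C^1$ way on its initial data $(x,u_0(x))$, and the variational
equation is $J''=FJ-aJ'$. Its coefficients are bounded on strips, and therefore so
are $J$ and $J'$. Differentiating the definition of $a$ gives $a'=-\tr F$.

Suppose that $\det J$ is bounded away from zero. The map $X(\cdot,t)$ is proper,
because $X-x$ is bounded, and a proper local $C^1$ diffeomorphism of $\R^n$ is a
diffeomorphism by Hadamard's theorem. Changing variables in \eqref{lag} shows that
\eqref{euler} defines a strong solution. Conversely, the flow of a strong solution
solves \eqref{lag}, and $\det J=\exp\int_0^t(\nabla\cdot u)\circ X$ is bounded
away from zero on each $\R^n\times[0,T']$.
\end{proof}

Let $T_x\in(0,\infty]$ be the first time at which $\det J(x,\cdot)$ vanishes, so
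that $T_*\le T_x$. On $[0,T_x)$ we call $M=J'J^{-1}$ the velocity gradient along
the characteristic from $x$. By \eqref{J} and Liouville's formula,
\begin{equation}\label{M}
M'+M^2+aM=F,\qquad\det J=\exp\int_0^t\tr M.
\end{equation}
In particular,
\begin{equation}\label{crit}
T_x<\infty\quad\Longrightarrow\quad\tr M\text{ is unbounded from below on }[0,T_x).
\end{equation}

\section{Critical thresholds for the controlled system}\label{sec3}

Let $S_0$ and $V_0$ be the diameters of $\Omega$ and $u_0(\Omega)$, and put
$D=S_0+\gamma V_0$. The thresholds involve the constants
\[
a_-=m\psi(D)+\frac1\gamma,\qquad a_+=m\|\psi\|_{L^\infty}+\frac1\gamma,\qquad
Q=m\|\nabla\psi\|_{L^\infty}V_0,
\]
and the function
\[
d_0=\nabla\cdot u_0+\psi\star\rho_0+\frac1\gamma=\nabla\cdot u_0+a(\cdot,0).
\]
Clearly $0<a\le a_+$ everywhere. On $\Omega$ we have two more bounds, which come
from the usual maximum principle for projections of the velocity, as in \cite{HT}.

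\begin{lemma}\label{lem-supp}
For $x\in\Omega$ and $t\ge0$ we have $a\ge a_-$ and $|F|\le Q$.
\end{lemma}

\begin{proof}
For a unit vector $\xi$, let
$h=e^{t/\gamma}\xi\cdot(U-\bar u)-\max_\Omega\xi\cdot(u_0-\bar u)$, and let $H(t)$
be the maximum over $\Omega$ of the positive part of $h$. Then $H(0)=0$, and
wherever $h(x,t)>0$,
\[
h'(x)=\int\psi(X(x)-X(y))(h(y)-h(x))\rho_0(y)\,dy\le a_+H.
\]
Thus $H(t)\le a_+\int_0^tH$, and Gr\"onwall's lemma gives $h\le0$ on $\Omega$.
Applying this to $\xi$ and $-\xi$, for every $\xi$, we get
$|U(x)-U(y)|\le V_0e^{-t/\gamma}$ for $x,y\in\Omega$. Integration in time gives
$|X(x)-X(y)|\le D$. Both bounds now follow from the definitions of $a$ and $F$.
\end{proof}

\subsection{One dimensional case}

For $n=1$ we have $F=-a'$, so \eqref{J} says that $(J'+aJ)'=0$. Hence
\begin{equation}\label{1d}
J'+aJ=d_0,\qquad M=\frac{d_0}{J}-a.
\end{equation}

\begin{theorem}[{\cite[Theorem 3.1]{ACH}}]\label{thm1}
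Let $n=1$, under the assumptions of Section \ref{sec2}.
\begin{itemize}
\item[(i)] (Subcritical region) If $d_0\ge0$ on $\R$, then \eqref{main} has a
global strong solution. When $\rho_0$ and $\partial_xu_0$ are uniformly
continuous, it belongs to $C(\R_+;L^\infty)\times C(\R_+;\dot W^{1,\infty})$.
\item[(ii)] (Supercritical region) If $d_0(x)<0$ for some $x\in\R$, then
$T_*\le T_x\le1/|d_0(x)|$, and $M(x,t)\to-\infty$ as $t\uparrow T_x$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{1d}, $J'\ge-aJ$. So $J\ge e^{-a_+t}$, and Lemma \ref{lem-flow} gives
a global solution. For the last assertion, note that $a$ and the inverse flow
$X^{-1}$ are Lipschitz on each strip $\R\times[0,T]$. Since $d_0$ is bounded and
uniformly continuous, so is the solution $J$ of \eqref{1d} on the strip. Hence
$\rho=(\rho_0/J)\circ X^{-1}$ and $\partial_xu=(d_0/J-a)\circ X^{-1}$ are uniformly
continuous there.

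(ii) While $J>0$ we have $J'\le d_0<0$, so $J$ reaches zero by the time $1/|d_0|$.
As it does, $M=d_0/J-a\to-\infty$.
\end{proof}

\begin{remark}
The regularity of the data is not specified in \cite{ACH}, but some assumption of
uniform continuity is implicit in the time continuity claimed there. For instance,
if $u_0\equiv\bar u\ne0$, then $\rho(t)=\rho_0(\cdot-t\bar u)$, which is
continuous in $L^\infty$ only for uniformly continuous $\rho_0$.
\end{remark}

\subsection{Two dimensional case}

Write a $2\times2$ matrix as $A=\tau I+N$ with $\tr N=0$, and define the norm
\[
\|A\|=|\tau|+|N|/\sqrt2.
\]

\begin{lemma}\label{lem-norm}
We have $\|I\|=1$, $\|A^2\|\le\|A\|^2$ and $\|(\tr A)I-A\|\le|A|$.
\end{lemma}

\begin{proof}
The first claim is clear. The second follows from $A^2=(\tau^2-\det N)I+2\tau N$
and $|\det N|\le|N|^2/2$. For the third,
$\|\tau I-N\|^2\le2\tau^2+|N|^2=|A|^2$.
\end{proof}

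The next proposition is the main step.

\begin{proposition}\label{prop-sub}
Let $x\in\Omega$ and $c\ge a_+$. Along the characteristic from $x$, put
\[
W=(c-a)I-M,\qquad\lambda=c-\|W\|.
\]
Suppose that $\lambda(0)\ge\ell$ for a number $\ell$ with $\ell(a_--\ell)\ge Q$.
Then $T_x=\infty$ and $\|M\|\le2c$ for all $t\ge0$.
\end{proposition}

\begin{proof}
On $[0,T_x)$, \eqref{J} and \eqref{M} give $W'=M(M+aI)+(\tr F)I-F$. Substituting
$M=(c-a)I-W$, we obtain
\[
W'+(2c-a)W=W^2+c(c-a)I+\bigl((\tr F)I-F\bigr).
\]
The norm of a $C^1$ curve is locally Lipschitz, and its derivative is at most the
norm of the derivative of the curve. Apply this to $W\exp\int_0^t(2c-a)$. Since
$c\ge a$, Lemmas \ref{lem-supp} and \ref{lem-norm} show that $w=\|W\|$ satisfies,
almost everywhere,
\[
w'+(2c-a)w\le w^2+c(c-a)+Q.
\]
For $\lambda=c-w$ this is exactly $\lambda'\ge\lambda(a-\lambda)-Q$.

The assumption on $\ell$ forces $\ell\ge0$, so $Q\le\ell(a-\ell)$. Therefore
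\[
(\lambda-\ell)'\ge(a-\lambda-\ell)(\lambda-\ell),
\]
and an integrating factor gives $\lambda\ge\ell\ge0$. Thus $\|W\|\le c$ and
$\|M\|\le2c$ on $[0,T_x)$. By \eqref{crit}, $T_x=\infty$.
\end{proof}

For blow-up it suffices to keep the off-diagonal entries $r=M_{12}$ and $s=M_{21}$
above a constant.

\begin{proposition}\label{prop-super}
Let $x\in\Omega$, and suppose that $r(0),s(0)\ge Q/a_+$ and $d_0<-a_+$ at $x$.
Then $T_x\le2|d_0|/(d_0^2-a_+^2)$, and $\tr M\to-\infty$ as $t\uparrow T_x$.
\end{proposition}

\begin{proof}
Let $d=\tr M+a$. Since $a'=-\tr F$ and $\tr(M^2)\ge\frac12(\tr M)^2+2rs$, equation
\eqref{M} gives
\[
r'+dr=F_{12},\qquad s'+ds=F_{21},\qquad d'\le\tfrac12(a^2-d^2)-2rs.
\]
Put $k=Q/a_+$. As long as $d<-a_+$,
\[
(r-k)'+d(r-k)=F_{12}-kd\ge0.
\]
So $r\ge k\ge0$, likewise $s\ge0$, and hence $d'\le\frac12(a_+^2-d^2)<0$. Thus $d$
cannot return to $-a_+$, and it decreases on all of $[0,T_x)$. There the negative
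function $1/d$ satisfies $(1/d)'\ge\frac12(1-a_+^2/d_0^2)$, which gives the bound
on $T_x$. By \eqref{crit}, the decreasing function $d$ tends to $-\infty$, and so
does $\tr M=d-a$.
\end{proof}

It remains to check that the subcritical data of \cite{ACH} satisfy the hypothesis
of Proposition \ref{prop-sub}. Let
\[
\delta_0=\max\{|\partial_1u_0^1-\partial_2u_0^2|,\ 2|\partial_2u_0^1|,\
2|\partial_1u_0^2|\}.
\]
As in \cite{ACH}, condition \eqref{sub} below presupposes that $\delta_0>0$.

\begin{theorem}[{\cite[Theorem 3.2]{ACH}}]\label{thm2}
Let $n=2$, under the assumptions of Section \ref{sec2}.
\begin{itemize}
\item[(i)] (Subcritical region) Suppose that at every point of $\Omega$
\begin{equation}\label{sub}
a_-\ge\frac{\sqrt{4Q^2+2\delta_0^4}}{\delta_0}\qquad\text{and}\qquad
d_0\ge\frac{2Q}{\delta_0}.
\end{equation}
Then $T_x=\infty$ for every $x\in\Omega$, and for all $t<T_*$
\[
\sup_{\supp\rho(t)}\|\nabla u(\cdot,t)\|\le2a_++\max_\Omega|\nabla\cdot u_0|.
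\]
\item[(ii)] (Supercritical region) Suppose that at some $x\in\Omega$
\[
\min\{\partial_2u_0^1,\partial_1u_0^2\}\ge\frac{Q}{a_+}\qquad\text{and}\qquad
d_0<-a_+.
\]
Then $T_*\le T_x<\infty$, and the divergence $\tr M$ along the characteristic from
$x$ tends to $-\infty$ as $t\uparrow T_x$. In particular,
$\inf_{\supp\rho(t)}\nabla\cdot u\to-\infty$ as $t\uparrow T_x$, unless the
solution has broken down even earlier.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $x\in\Omega$, and put $\alpha=Q/\delta_0$ and $\beta=\delta_0/\sqrt2$.
Then \eqref{sub} reads $a_-^2/4\ge\alpha^2+\beta^2$ and $d_0/2\ge\alpha$. The
number $\ell=a_-/2+\alpha-\beta$ satisfies
\[
\ell(a_--\ell)=\frac{a_-^2}{4}-(\alpha-\beta)^2\ge2\alpha\beta=\sqrt2\,Q\ge Q.
\]
Take $c=a_++\frac12|\nabla\cdot u_0(x)|$, so that $\tr W(0)\ge0$. The traceless
part $N_0$ of $\nabla u_0(x)$ has four entries of size at most $\delta_0/2$, so
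$|N_0|\le\delta_0$. Hence
\[
\lambda(0)=\frac{a(x,0)+d_0}{2}-\frac{|N_0|}{\sqrt2}
\ge\frac{a_-}{2}+\alpha-\beta=\ell.
\]
Now apply Proposition \ref{prop-sub}, together with \eqref{euler} and
$\supp\rho(t)=X(\Omega,t)$.

(ii) This is Proposition \ref{prop-super}, again with \eqref{euler}.
\end{proof}

\begin{remark}
Part (ii) spells out the sense in which blow-up is proved in \cite{ACH}, where one
characteristic in the support is followed. The hypotheses say nothing about the
vacuum, so an earlier breakdown cannot be excluded. Indeed, change $u_0$ near a
point $z\notin\Omega$, keeping $u_0(z)$ fixed, so that
$\nabla u_0(z)=\diag(-L,0)$. This affects neither the characteristics from
$\Omega$ nor the coefficients of \eqref{J} at $z$. As $L\to\infty$ we have
$J(z,2/L)\to\diag(-1,1)$, so $T_*\le2/L$ for large $L$.

Whenever $T_*<\infty$, however, $\nabla\cdot u$ is unbounded from below on
$\R^n\times[0,T_*)$. Otherwise $\det J$ would be bounded away from zero up to
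$T_*$, and slightly beyond it because $J$ and $J'$ are bounded. This would
contradict Lemma \ref{lem-flow}.
\end{remark}

\begin{remark}
Proposition \ref{prop-sub} uses the dimension only through the choice of norm. It
holds for every $n$ with the operator norm, since the identity
$((v\cdot g)I-v\otimes g)\xi=(\xi\otimes v-v\otimes\xi)g$ shows that
$(v\cdot g)I-v\otimes g$ has norm at most $|v||g|$, and thus $(\tr F)I-F$ has norm
at most $Q$. For this norm, as $c\to\infty$, the number $c-\|cI-A\|$ tends to the
least eigenvalue of the symmetric part of $A$, uniformly for bounded $A$.
Therefore, if $a_-^2\ge4Q$ and
\[
\lambda_{\min}\Bigl(\frac{\nabla u_0+\nabla u_0^T}{2}\Bigr)+\psi\star\rho_0
+\frac1\gamma>\frac{a_--\sqrt{a_-^2-4Q}}{2}\qquad\text{on }\Omega,
\]
then $\nabla u$ is bounded on $\supp\rho(t)$, uniformly for $t<T_*$. This is a
threshold of the type found in \cite{T} for the uncontrolled system.
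\end{remark}

\section{Conclusions}

The thresholds of \cite{ACH} all follow from the identities $J''+aJ'=FJ$ and
$a'=-\tr F$, together with the maximum principle for the velocity. In one
dimension the identities integrate to a linear first order equation. In two
dimensions they keep the velocity gradient on the support inside a ball for
subcritical data, and they preserve a constant barrier along a supercritical
characteristic. As in \cite{ACH}, the two dimensional conditions are only
sufficient, and they give no control of the gradient in the vacuum.

\begin{thebibliography}{99}

\bibitem{ACH} G. Albi, Y.-P. Choi and A.-S. H\"ack, \emph{Pressureless Euler
alignment system with control}, arXiv:1801.10587 (2018).

\bibitem{CCT} J. A. Carrillo, Y.-P. Choi and E. Tadmor, \emph{Lagrangian
formulation and Eulerian closure in alignment dynamics}, arXiv:2604.10253 (2026).

\bibitem{CCTT} J. A. Carrillo, Y.-P. Choi, E. Tadmor and C. Tan, \emph{Critical
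thresholds in 1D Euler equations with nonlocal forces}, Math. Models Methods Appl.
Sci. \textbf{26} (2016), 185--206.

\bibitem{CT} Y.-P. Choi and E. Tadmor, \emph{Finite-time breakdown of the
Euler-alignment system for supercritical initial data}, arXiv:2607.08060 (2026).

\bibitem{CS} F. Cucker and S. Smale, \emph{Emergent behavior in flocks}, IEEE
Trans. Automat. Control \textbf{52} (2007), 852--862.

\bibitem{D} G. Dahlquist, \emph{Stability and error bounds in the numerical
integration of ordinary differential equations}, Trans. Royal Inst. Technology
\textbf{130}, Stockholm, 1959.

\bibitem{HT} S. He and E. Tadmor, \emph{Global regularity of two-dimensional
flocking hydrodynamics}, C. R. Math. Acad. Sci. Paris \textbf{355} (2017),
795--805.

\bibitem{L} T. M. Leslie, \emph{On the Lagrangian trajectories for the
one-dimensional Euler alignment model without vacuum velocity}, arXiv:1909.13349
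(2019).

\bibitem{RW} R. M. Redheffer and W. Walter, \emph{Flow-invariant sets and
differential inequalities in normed spaces}, Applicable Anal. \textbf{5} (1975),
149--161.

\bibitem{T} E. Tadmor, \emph{Entropy decrease and emergence of order in collective
dynamics}, arXiv:2506.17635 (2025).

\bibitem{TT} E. Tadmor and C. Tan, \emph{Critical thresholds in flocking
hydrodynamics with non-local alignment}, Phil. Trans. R. Soc. A \textbf{372}
(2014), 20130401.

\end{thebibliography}

\end{document}
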